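\documentclass[letterpaper,12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\algname/{\texttt{MULTIRATE PRONTO}}
\def\ddp/{\texttt{DATA-DRIVEN PRONTO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xinit}{x_{\text{init}}}
\DeclareMathOperator{\diag}{diag}

\title{\bf \algname/: Exact Local Convergence in Model-free Optimal Control with an Order-optimal Number of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
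We study optimal control over a horizon $T$ of an unknown nonlinear system with $n$ states and $m$ inputs, on which noiseless experiments can be repeated. The \ddp/ algorithm of Borghesi, Sforni and Notarstefano uses at least $n+m$ experiments per iteration, assumes well-conditioned data, and reaches a ball about a local solution. We give a variant that converges locally to the solution itself, with no hypothesis on the data. Suppose that, near the solution, first and second derivatives are bounded, the closed loop is exponentially stable, and the cost is strongly convex in the feedforward input. Then, with high probability, accuracy $\eps$ at all time instants is reached after
\[
O\Big(m\,\log\tfrac1\eps\;\log\big(2+\min\{\tfrac nm,\,T,\,\log\tfrac1\eps\}\big)\Big)
\]
experiments. The hidden constant and the radius of convergence depend only on the constants in these three conditions, and not on $n$, $m$ or $T$. For a fixed choice of those constants and small $\eps$, we prove a matching lower bound for every randomized method and all $n,m,T$.
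\end{abstract}

\section{Introduction}\label{sec:intro}

When a plant executes the same task many times, experiments can replace a model in the search for an optimal trajectory. This is the premise of iterative learning control \cite{ilc}. Since each experiment occupies the plant for a whole task, the main cost of such a scheme is the number of experiments. In this paper we determine the worst-case order of that number near a nondegenerate solution. Two lines of work are relevant.

\subsubsection*{Learned linearizations}
Borghesi, Sforni and Notarstefano \cite{ddp} combine Hauser's projection operator method \cite{hauser} with a least-squares estimate of the linearization along the current trajectory. Their algorithm, \ddp/, is our starting point. They show local convergence to a ball whose radius depends on the dither amplitude, provided that all data matrices are well conditioned. This takes at least $n+m$ experiments per iteration, and perturbations of the initial state. Jacobians are also fitted to perturbed trajectories in \cite{d2c} and in \cite{eberhard}, where data from past iterations are reused as well. Pfrommer et al.\ \cite{pfrommer} allow measurement noise and find approximately stationary policies with polynomially many experiments. They also show that stabilizing feedback prevents an exponential dependence on the horizon.

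\subsubsection*{Derivative-free optimization}
Several of our tools come from numerical analysis. Perturbing many variables at once to estimate a banded Jacobian is due to Curtis, Powell and Reid \cite{cpr}. Subtracting the contribution of entries that are already estimated is the peeling idea of \cite{peeling}. The reuse of old derivatives goes back to Shamanskii \cite{shamanskii}; see \cite{lazy,lazyzero} for recent results. Exponentially weighted norms for matrices with decaying entries follow Combes and Thomas \cite{ct}, and decay of sensitivities in structured optimization is studied in \cite{shin}.

On the side of lower bounds, nested regions \cite{ny} and Gaussian priors under adaptive linear measurements \cite{tww} are classical devices. Recent lower bounds for convex minimization from exact function values appear in \cite{kerger,wu,dorn}. That setting corresponds to $T=1$ here, and we claim no novelty for it.

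\subsubsection*{Article Contribution}
We propose \algname/, which rests on the following observation. Under a tracking controller, the effect of an input on the cost $j$ steps later is exponentially small in $j$, and so is the change of this effect between iterations. It is therefore enough to measure it about once every $j$ iterations, and the average number of experiments becomes a harmonic sum. We improve \cite[Thm.~1]{ddp} in four respects:
i) the iterates converge geometrically to the solution, instead of to a ball about it;
ii) no excitation or controllability hypothesis is made, and the initial state is never perturbed;
iii) the rate and the radius of convergence depend only on bounds for derivatives, closed-loop stability and strong convexity, and not on $n,m,T$;
iv) for fixed such bounds, the average number of experiments per iteration falls from $n+m$ to $O(m\log(2+n/m))$.
We then prove that the total number of experiments is of optimal order, including the logarithmic factor. As in \cite{ddp}, the results are local and measurements are exact.

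Section~\ref{sec:setup} states the problem and recalls the result of \cite{ddp}. Section~\ref{sec:alg} contains the algorithm and the two theorems. Section~\ref{sec:analysis} proves the upper bound, and Section~\ref{sec:example} builds the example that gives the lower bound. Section~\ref{sec:conclusions} concludes. All lemmas are proved in the Appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of linear and bilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. Sequences are bold, and $\|\bv\|_\infty:=\max_t\|v_t\|$. For $\eta=(\bx,\bu)$, we set $\|\eta\|_\infty:=\max\{\|\bx\|_\infty,\|\bu\|_\infty\}$. The order of symmetric matrices is $\preceq$, the coordinate vectors are $e_i$, and $\bm 1$ is the vector of ones. The open ball of radius $R$ about $o$ is $\Ball_R(o)$.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Model-free Nonlinear Optimal Control}

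Consider the problem
\begin{equation}\label{eq:ocp}
\begin{split}
\min_{\bx,\bu}\;\;&\ell(\bx,\bu):=\sum_{t=0}^{T-1}\ell_t(x_t,u_t)+\ell_T(x_T)\\
\text{subj. to}\;\;&x_{t+1}=f(x_t,u_t),\qquad x_0=\xinit,
\end{split}
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$. A feasible pair $\eta=(\bx,\bu)$ is a \emph{trajectory}. The cost is known and $f$ is not. An \emph{experiment} runs the system for $T$ steps and records its states and inputs. We are given an initial trajectory $\bar\eta=(\bar\bx,\bar\bu)$ and a tracking controller $\pi$. We keep Assumptions 1 and 3 of \cite{ddp}.

\begin{assumption}[Smoothness]\label{hp:smooth}
The functions $f$ and $\ell_0,\dots,\ell_T$ are $C^2$.
\end{assumption}

\begin{assumption}[Controller]\label{hp:pi}
For each $t$, the known map $\pi(\cdot,\cdot,\cdot,t)$ is $C^2$, and $\pi(x,u,x,t)=u$ for all $x,u$.
\end{assumption}

Put $\pi_t(x):=\pi(\bar x_t,\bar u_t,x,t)$. All our experiments have the form
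\begin{equation}\label{eq:loop}
u_t=\pi_t(x_t)+v_t,\qquad x_{t+1}=f(x_t,u_t),\qquad x_0=\xinit,
\end{equation}
with a feedforward input $\bv\in\R^{mT}$. The resulting trajectory is $\eta(\bv)$. For the usual affine controllers, it is the projection of the curve $(\bar\bx,\bar\bu+\bv)$ in the sense of \cite{hauser}. We have $\eta(0)=\bar\eta$, and each trajectory comes from exactly one $\bv$, namely $v_t=u_t-\pi_t(x_t)$. Thus \eqref{eq:ocp} is the unconstrained minimization of $g(\bv):=\ell(\eta(\bv))$.

Let $z_t:=(x_t,v_t)$ for $t<T$ and $z_T:=x_T$, both seen as functions of $\bv$. The closed-loop dynamics and costs are
\[
F_t(x,v):=f(x,\pi_t(x)+v),\qquad \tilde\ell_t(x,v):=\ell_t(x,\pi_t(x)+v),\qquad\tilde\ell_T:=\ell_T .
\]
We write $\Theta_t=[A_t\;B_t]$ for the Jacobian of $F_t$ at $z_t$. The cost incurred at time $t$ is $g_t(\bv):=\tilde\ell_t(z_t(\bv))$, so that $g=\sum_{t=0}^Tg_t$.

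Let $\eta^\star=\eta(\bv^\star)$ be a local minimum. To compare problems of different sizes, we name the constants that describe a neighbourhood of it.

\begin{definition}[Problem class]\label{def:class}
Let $\beta\ge1$, $\lambda\in(0,1)$ and $\mu,r>0$. A problem satisfying Assumptions \ref{hp:smooth} and \ref{hp:pi} belongs to $\Cl(\beta,\lambda,\mu,r)$ if, for every $\bv$ in $V:=\{\bv:\|\bv-\bv^\star\|_\infty\le r\}$:
\begin{itemize}
\item[i)] the first and second derivatives of $F_t$ and $\tilde\ell_t$ at $z_t$, and the first derivative of $\pi_t$ at $x_t$, have norm at most $\beta$;
\item[ii)] $\|A_{t-1}\cdots A_s\|\le\beta\lambda^{t-s}$ for $0\le s<t\le T$;
\item[iii)] $\nabla^2g(\bv)\succeq\mu I$.
\end{itemize}
\end{definition}

For a single problem, this asks no more than the second-order sufficient condition; see Corollary~\ref{cor:single}.

\subsection{A model-free algorithm: \ddp/}

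At every iteration, \ddp/ collects at least $n+m$ perturbations of the current trajectory, fits the Jacobians of $f$, solves a linear-quadratic problem, and projects the updated curve. Besides the two assumptions above, \cite[Thm.~1]{ddp} requires $\nabla^2\ell\succ0$. It also requires a uniform bound on the condition number of the Gram matrix of the state-input perturbations, at all times \cite[Assumption~4]{ddp}. The conclusion is that, for a start near an isolated local minimum, the iterates ultimately stay within a distance $b(\delta_x,\delta_u)$ of it, where $\delta_x,\delta_u$ are the dither amplitudes. The proof uses the second-order sufficient condition \cite[proof of Lemma~1]{ddp}.

The conditioning hypothesis restricts the system, and not only the dither. For instance, it fails for $T\ge2$ if a component of $f$ is constant near a point $(x_t^\star,u_t^\star)$ with $t\le T-2$.

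\section{Multirate PRONTO}\label{sec:alg}

\subsection{The algorithm}

The algorithm stores an estimate $\hat G$ of the table of sensitivities
\[
G_{t,s}(\bv):=\nabla_{v_s}g_t(\bv)\in\R^m,\qquad 0\le t\le T,\quad 0\le s\le\min\{t,T-1\}.
\]
We call $t-s$ the \emph{lag} of an entry. Entries outside this range are zero. The table determines the gradient, since $\nabla_{v_s}g=\sum_tG_{t,s}$. Set
\[
L:=\min\{n+m,\;mT\},
\]
and let $h_k$ be the largest power of two that divides $k$. The parameters of Algorithm~\ref{alg:main} are a stepsize $\gamma$, an integer $p\ge1$ and dither amplitudes $\delta_k>0$.

\begin{algorithm}
\caption{\algname/}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} $\bv^1=0$, $\hat G=0$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{\emph{Learning}}
\STATE \textbf{Step $\bm{L1}$:} run \eqref{eq:loop} with $\bv^k$ and record $\eta^k:=\eta(\bv^k)$.
\IF{$mph_k<L$}
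\STATE \textbf{Step $\bm{L2}$:} partial update of $\hat G$ at $\bv^k$, with $P=ph_k$ and $\delta=\delta_k$.
\ELSE
\STATE \textbf{Step $\bm{L3}$:} complete update of $\hat G$ at $\bv^k$, with $P=pk$ and $\delta=\delta_k$.
\ENDIF
\STATE \textbf{\emph{Optimization}}
\STATE \textbf{Step $\bm{O}$:} $v_s^{k+1}=v_s^k-\gamma\sum_{t=s}^T\hat G_{t,s}$ for $s=0,\dots,T-1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph*{\textbf{Step} $\bm{L2}$: Partial update with periodic dithers}
For $a=0,\dots,P-1$ and $i=1,\dots,m$, let $w_s^{a,i}:=e_i$ if $s\equiv a\pmod P$, and $w_s^{a,i}:=0$ otherwise. With $mP$ experiments, form the vectors $Y_{t,a}\in\R^m$ whose components are
\[
(Y_{t,a})_i:=\big(g_t(\bv+\delta\bw^{a,i})-g_t(\bv)\big)/\delta .
\]
Keep the entries of lag at least $P$, and replace the others by
\begin{equation}\label{eq:partial}
\hat G_{t,s}\leftarrow Y_{t,\,s\bmod P}-\sum_{l\ge1}\hat G_{t,s-lP}.
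\end{equation}
The stored long-lag entries thus serve to cancel the response to the earlier pulses of the dither.

\paragraph*{\textbf{Step} $\bm{L3}$: Complete update with random dithers}
Draw $W\in\R^{mT\times L}$ with fresh independent standard Gaussian entries. Let $\bw^1,\dots,\bw^L$ be the columns of $W/\|W\|_F$, and run the $L$ experiments $\bv+\delta\bw^i$. For $t<T$, let $Z_t$ and $X_t^+$ have the columns
\[
\big(z_t(\bv+\delta\bw^i)-z_t(\bv)\big)/\delta\qquad\text{and}\qquad\big(x_{t+1}(\bv+\delta\bw^i)-x_{t+1}(\bv)\big)/\delta,
\]
respectively. Compute the ridge estimate
\begin{equation}\label{eq:ridge}
\hat\Theta_t:=X_t^+Z_t^\top(Z_tZ_t^\top+\delta^2I)^{-1}
\end{equation}
and its impulse responses
\begin{equation}\label{eq:impulse}
\hat J_{s,s}:=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad
\hat J_{t+1,s}:=\begin{bmatrix}\hat\Theta_t\hat J_{t,s}\\0\end{bmatrix},\quad t\ge s,
\end{equation}
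where the lower block is absent when $t+1=T$. Set $\hat G_{t,s}:=\hat J_{t,s}^\top\nabla\tilde\ell_t(z_t(\bv))$ for lags below $P$, and $\hat G_{t,s}:=0$ for the other lags.

\subsection{Main result}

\begin{theorem}\label{thm:upper}
Fix $\beta,\lambda,\mu,r$. There exist $\gamma,\rho,C>0$, $q,\vartheta\in(0,1)$ and an integer $p$, depending only on these four numbers, such that the following holds for all $n,m,T$ and every problem in $\Cl(\beta,\lambda,\mu,r)$ with $\|\bv^\star\|_\infty\le\rho$.
\begin{itemize}
\item[i)] Let $\alpha\in(0,1)$ and $0<\delta_k\le\vartheta^k(\alpha/(TL))^3$. With probability at least $1-\alpha$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:rate}
\|\eta^k-\eta^\star\|_\infty\le Cq^k\qquad\forall k\ge1.
\end{equation}
No iteration uses more than $n+m+1$ experiments, and the first $k$ iterations use at most
\begin{equation}\label{eq:count}
C\,m\,k\,\log\big(2+\min\{n/m,\,T,\,k\}\big).
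\end{equation}
\item[ii)] Suppose instead that Step $L2$ is taken at every iteration, with $0<\delta_k\le\vartheta^k/\sqrt m$. The algorithm is then deterministic and learns from the stage costs alone. It satisfies \eqref{eq:rate}, and its first $k$ iterations use at most $Cmk\log(2+k)$ experiments.
\end{itemize}
\end{theorem}

The condition on $\bv^\star$ says that $\bar\eta$ is close to $\eta^\star$. Indeed, $\|\bv^\star\|_\infty\le(1+\beta)\|\bar\eta-\eta^\star\|_\infty$ if every $\pi_t$ is $\beta$-Lipschitz. In the qualitative setting of \cite{ddp}, the theorem reads as follows.

\begin{corollary}\label{cor:single}
Let Assumptions \ref{hp:smooth} and \ref{hp:pi} hold, and let $\eta^\star$ be a local minimum of \eqref{eq:ocp} that satisfies the second-order sufficient condition. Then there are $\beta,\lambda,\mu,r$ such that Theorem~\ref{thm:upper} applies to every initial trajectory in a neighbourhood of $\eta^\star$.
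\end{corollary}

\begin{IEEEproof}
For $\bar\eta=\eta^\star$ we have $\bv^\star=0$, and the second-order condition means $\nabla^2g(0)\succ0$. The point $\bv^\star$ is continuous in $\bar\eta$, and all derivatives in Definition~\ref{def:class} are continuous in $(\bar\eta,\bv)$. Hence iii) holds with fixed $\mu,r$ for $\bar\eta$ in a compact neighbourhood of $\eta^\star$. Since $T$ is finite, i) and ii) hold there with $\lambda=1/2$ and a large $\beta$. Shrink the neighbourhood until $\|\bv^\star\|_\infty\le\rho$.
\end{IEEEproof}

For the lower bound, a \emph{method} is any measurable, possibly randomized, rule that knows $\ell$, $\pi$, $\bar\eta$ and the class, chooses experiments adaptively, and returns an input sequence $\hat\bu$. In each experiment it may use any initial state and any causal feedback.

\begin{theorem}\label{thm:lower}
There are absolute constants $\beta_0\ge1$ and $c,\eps_0>0$ with the following property. Let $n,m,T\ge1$, $\rho\in(0,1]$ and $0<\eps\le\eps_0\rho$. Consider a method that performs at most
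\begin{equation}\label{eq:lower}
c\,m\,\log\tfrac\rho\eps\;\log\big(2+\min\{n/m,\,T,\,\log\tfrac\rho\eps\}\big)
\end{equation}
experiments. Then there is a problem in $\Cl(\beta_0,\frac12,\frac12,1)$ with $\|\bv^\star\|_\infty\le\rho$ on which $\|\hat\bu-\bu^\star\|_\infty\le\eps$ has probability at most $1/4$. This problem has $f\in C^\infty$ and a quadratic cost with $\nabla^2\ell\succ0$.
\end{theorem}

Accuracy $\eps$ takes $k=O(\log(1/\eps))$ iterations in \eqref{eq:rate}. So \eqref{eq:count} and \eqref{eq:lower} match for small $\eps$, uniformly in $n,m,T$, on every class with $\beta\ge\beta_0$, $\lambda\ge1/2$, $\mu\le1/2$ and $r\le1$.

\begin{remark}[Scope]
The dither amplitudes do depend on the size of the problem, polynomially. The integer $p$ grows as $\lambda$ approaches one, and the saving over $n+m$ experiments appears only when $mp<L$. Otherwise every update is complete, and improvements i)--iii) of Section~\ref{sec:intro} remain. The class places no bound on third derivatives, and Theorem~\ref{thm:lower} uses this freedom. We have not optimized any constant.
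\end{remark}

\section{Algorithm Analysis}\label{sec:analysis}

We first show that the exact gradient step is a contraction, uniformly in the horizon. We then bound the errors of the two updates, and combine the bounds along the schedule $h_k$. Throughout this section the problem belongs to $\Cl(\beta,\lambda,\mu,r)$, and $C_1,C_2,C_3\ge1$ depend only on these four numbers. We set $\sigma:=\sqrt\lambda$ and, for a table $E$,
\[
[E]_P:=\sum_{j\ge P}\max_t\|E_{t,t-j}\|.
\]
The gradient estimate in Step $O$ has error at most $[\hat G-G(\bv^k)]_0$ in the norm $\|\cdot\|_\infty$.

\subsection{Uniform stability of the exact iteration}

\begin{lemma}\label{lem:memory}
There is $C_1$ such that, for all $\bv,\bv'\in V$ and all integers $P\ge0$:
\begin{itemize}
\item[a)] $[G(\bv)]_P\le C_1\sigma^P$ and $[G(\bv')-G(\bv)]_P\le C_1\sigma^P\|\bv'-\bv\|_\infty$;
\item[b)] the first-order Taylor expansions of $z_t$ and $g_t$ about $\bv$ have error at most $C_1\|\bv'-\bv\|_\infty^2$ at $\bv'$;
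\item[c)] the block $(s,s')$ of $\nabla^2g(\bv)$ has norm at most $C_1\lambda^{|s-s'|}$;
\item[d)] $\|\eta(\bv')-\eta(\bv)\|_\infty\le C_1\|\bv'-\bv\|_\infty$.
\end{itemize}
\end{lemma}
See Appendix~\ref{app:memory} for the proof.

\begin{lemma}\label{lem:contraction}
Let $\gamma:=\min\{(1-\lambda)/(2C_1),\,1/\mu\}$. There are $C_2$ and a norm $\|\cdot\|_\circ$ on $\R^{mT}$ such that $\|\cdot\|_\infty\le\|\cdot\|_\circ\le C_2\|\cdot\|_\infty$ and
\[
\|\bv-\gamma\nabla g(\bv)-\bv^\star\|_\circ\le(1-\gamma\mu/2)\,\|\bv-\bv^\star\|_\circ\qquad\forall\bv\in V.
\]
\end{lemma}
See Appendix~\ref{app:contraction} for the proof.

\subsection{Data-driven descent error}

In the next two lemmas, $\|\bv-\bv^\star\|_\infty\le r/2$, $0<\delta\le r/2$ and $P\ge1$. All dithered inputs therefore lie in $V$.

\begin{lemma}\label{lem:partial}
If Step $L2$ turns $\hat G$ into $\hat G^+$, then
\[
[\hat G^+-G(\bv)]_0\le2\,[\hat G-G(\bv)]_P+C_1P\sqrt m\,\delta .
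\]
\end{lemma}
See Appendix~\ref{app:partial} for the proof.

The next lemma replaces the conditioning hypothesis of \cite{ddp}. The estimate $\hat\Theta_t$ may be far from $\Theta_t$. It is accurate on the variations that the input can produce, and only these enter the gradient.

\begin{lemma}\label{lem:complete}
There is $C_3$ such that, for each $\alpha\in(0,1)$, the output $\hat G^+$ of Step $L3$ satisfies, with probability at least $1-\alpha$,
\[
[\hat G^+-G(\bv)]_0\le C_1\sigma^P+C_3^P\,(TL/\alpha)^3\,\delta .
\]
\end{lemma}
See Appendix~\ref{app:complete} for the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph*{I) Choice of the parameters}
Take $\gamma$ from Lemma~\ref{lem:contraction}, and set
\[
q:=1-\frac{\gamma\mu}4,\qquad\rho:=\frac{rq}{2C_2},\qquad\tau_0:=\frac{\mu r}{8C_2},\qquad\tau_k:=\frac{\tau_0\,q^{k+h_k}}{h_k^2}\quad(k\ge1).
\]
Since $1\le h_k\le k$, we have $\tau_0q^{2k}/k^2\le\tau_k\le\tau_0q^k$. Choose $p$ with $4\sigma^p/q^2\le\min\{1,\tau_0/(8C_1(1+r))\}$. As $h^2\le4^h$, this gives
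\begin{equation}\label{eq:p}
C_1(1+r)\,\sigma^{ph}\le\frac{\tau_0\,q^{2h}}{8h^2}\qquad\text{for all integers }h\ge1.
\end{equation}
Finally, choose $\vartheta\in(0,1)$ so small that, for all $k\ge1$,
\begin{equation}\label{eq:theta}
\vartheta^k\le\frac r2,\qquad\big(C_1pk+8k^6C_3^{pk}\big)\vartheta^k\le\frac{\tau_0\,q^{2k}}{4k^2}.
\end{equation}
Because $L\ge m$, we have $\sqrt m\,\delta_k\le\vartheta^k$ in both parts of the theorem.

\paragraph*{II) Convergence}
Let $\hat G^k$ be the table after the learning steps of iteration $k$, with $\hat G^0=0$. Whenever Step $L3$ is taken with $\|\bv^k-\bv^\star\|_\infty\le r/2$, apply Lemma~\ref{lem:complete} conditionally on the past, with $\alpha/(2k^2)$ in place of $\alpha$. With probability at least $1-\alpha$, its bound holds at all such iterations. We work on this event, which is not needed in part ii). We prove by induction that
\begin{align}
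\|\bv^k-\bv^\star\|_\circ&\le\tfrac r2\,q^k,\label{eq:ind1}\\
[\hat G^k-G(\bv^k)]_0&\le\tau_k.\label{eq:ind2}
\end{align}
For $k=1$, \eqref{eq:ind1} follows from the choice of $\rho$. Assume \eqref{eq:ind1} up to $k$ and \eqref{eq:ind2} up to $k-1$.

If iteration $k$ takes Step $L3$, then Lemma~\ref{lem:complete}, \eqref{eq:p} with $h=k$, and \eqref{eq:theta} give
\[
[\hat G^k-G(\bv^k)]_0\le C_1\sigma^{pk}+8k^6C_3^{pk}\vartheta^k\le\tau_k/8+\tau_k/4 .
\]

Suppose that it takes Step $L2$, and put $h:=h_k$ and $k':=k-h$. Every $j$ with $k'<j<k$ has $h_j<h$, so iteration $j$ made a partial update with period below $ph$. Hence $\hat G^{k-1}$ and $\hat G^{k'}$ agree at all lags of at least $ph$. We claim that
\begin{equation}\label{eq:tail}
[\hat G^{k-1}-G(\bv^k)]_{ph}\le\frac{\tau_k}4+C_1(1+r)\,\sigma^{ph}q^{k-h}\le\frac{3\tau_k}8 .
\end{equation}
If $k'=0$, the entries in question are zero, and the first inequality follows from Lemma~\ref{lem:memory}a). If $k'>0$, then $h_{k'}\ge2h$, so $\tau_{k'}\le\tau_k/4$. Moreover, $\|\bv^k-\bv^{k'}\|_\infty\le rq^{k'}$ by \eqref{eq:ind1}. The first inequality then follows from \eqref{eq:ind2} at $k'$ and Lemma~\ref{lem:memory}a). The second inequality is \eqref{eq:p}. By Lemma~\ref{lem:partial}, \eqref{eq:tail} and \eqref{eq:theta},
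\[
[\hat G^k-G(\bv^k)]_0\le3\tau_k/4+C_1pk\vartheta^k\le\tau_k .
\]

Thus \eqref{eq:ind2} holds at $k$ in both cases. Lemma~\ref{lem:contraction} now gives
\[
\|\bv^{k+1}-\bv^\star\|_\circ\le\Big(1-\frac{\gamma\mu}2\Big)\frac r2q^k+\gamma C_2\tau_0q^k=\frac r2q^{k+1}.
\]
This closes the induction, and \eqref{eq:rate} follows from Lemma~\ref{lem:memory}d).

\paragraph*{III) Number of experiments}
In part i), iteration $j$ uses $1+\min\{mph_j,L\}\le n+m+1$ experiments. For a given power of two $h$, at most $k/h$ indices $j\le k$ have $h_j=h$. Their partial updates cost at most $mpk$ in total. Only powers with $h\le k$ and $h<L/m$ occur in partial updates, and there are at most
\[
1+\log_2\min\{1+n/m,\,T,\,k\}
\]
of them. Let $h_*$ be the least power of two with $mph_*\ge L$. Complete updates occur at the multiples of $h_*$ and cost at most $kL/h_*\le mpk$. Adding the $k$ runs of Step $L1$ gives \eqref{eq:count}. In part ii), at most $1+\log_2k$ powers occur, and the same count applies. \hfill$\square$

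\section{A Worst-case Example}\label{sec:example}

We now prove Theorem~\ref{thm:lower}. The system stores its recent inputs in an attenuating delay line and applies an unknown function $\psi$ to them once. The solution is hidden in a chain of nested balls, and the slope of $\psi$ changes at random on entering each ball. The delays form $K$ groups of geometrically increasing size, each of which should cost order $m$ experiments per bit of accuracy. The difficulty is that one exact measurement can carry information on several groups. Lemma~\ref{lem:potential} shows that their costs nevertheless add up.

\subsection{The system}

For an integer $K\ge1$ and $b=0,\dots,K-1$, set
\begin{gather*}
P:=\frac{K(4^K-1)}3,\qquad d:=mP,\qquad M:=2^{64K},\qquad\Gamma:=\frac{mK^2}{12},\\
d_b:=mK4^b,\qquad w_b:=4^{b+1}.
\end{gather*}
We require $P\le T$ and $1+m(P-1)\le n$. Note that $\sum_bd_b=d$. Define two diagonal $d\times d$ matrices by
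\[
\Lambda:=\diag(I_m,2^{-1}I_m,\dots,2^{1-P}I_m),\qquad Q:=\diag\big(2M^{1-w_b}I_{d_b}\big)_{b=0}^{K-1}.
\]

Let $\zeta_l,\zeta_l'$, $l\ge1$, be independent standard Gaussian vectors in $\R^d$. Write $\langle\zeta\rangle:=\zeta$ if $\|\zeta\|\le M^{1/8}\sqrt d$, and $\langle\zeta\rangle:=0$ otherwise. With $R_l:=\rho M^{1-l}$, $\nu_l:=\rho M^{1/4-l}/\sqrt d$ and $a_0:=0$, put
\begin{equation}\label{eq:chain}
a_l:=a_{l-1}+\nu_l(MQ)^{1/2}\langle\zeta_l\rangle,\qquad o_l:=a_{l-1}+\nu_{l-1}M^{-1/2}\langle\zeta_l'\rangle .
\end{equation}
Let $\Ball^l:=\Ball_{R_l}(o_l)$ and $\Delta_l:=\Lambda^{-2}(a_l-a_{l-1})$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, with $|\chi'|\le4$ and $|\chi''|\le32$. For a last level $l_*$ chosen below, define
\begin{equation}\label{eq:psi}
\psi:=\sum_{l=1}^{l_*}\psi_l,\qquad\psi_l(y):=-\Delta_l^\top(y-o_l)\,\chi\big(\|y-o_l\|/R_l\big).
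\end{equation}

The state is $x=(\theta,y_1,\dots,y_{P-1},x')$. Here $\theta\in\R$ is a clock, $y_j\in\R^m$, and $x'$ collects any remaining coordinates. Write $y_0:=u$ and $y:=(y_0,\dots,y_{P-1})\in\R^d$. Fix a smooth nondecreasing $S:\R\to\R$ with $S=1$ on $[-\frac14,\frac14]$ and $S(\theta+1)=S(\theta)+1$. The dynamics are
\begin{equation}\label{eq:hard}
\begin{split}
\theta^+&=S(\theta)+\chi(4|\theta-T+1|)\big(\sqrt{1+2\psi(y)}-1\big),\\
y_j^+&=y_{j-1}/2\quad(1\le j<P),\qquad (x')^+=0,
\end{split}
\end{equation}
with $\xinit=0$. If $\check x$ denotes the state without the clock, the costs are
\[
\ell_t:=\tfrac12\big((\theta-t)^2+\|\check x\|^2+\omega_t\|u\|^2\big),\qquad\ell_T:=\tfrac12\big((\theta-T+1)^2+\|\check x\|^2\big),
\]
where $\omega_t:=1-\sum_{j=1}^{\min\{P-1,T-t\}}4^{-j}\ge2/3$. We take $\bar\bu=0$ and $\pi(\bar x,\bar u,x,t):=\bar u$, so that $\bv=\bu$.

\begin{lemma}\label{lem:admissible}
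There is an absolute constant $\beta_0$ such that, for every outcome of the Gaussian vectors:
\begin{itemize}
\item[a)] $\|a_l-o_l\|\le R_l/4$ and $\Ball^{l+1}\subset\Ball_{R_l/2}(o_l)$ for all $l$;
\item[b)] the problem belongs to $\Cl(\beta_0,\frac12,\frac12,1)$, and its unique minimizer satisfies $\|\bu^\star\|_\infty\le\rho$ and $\Lambda(u^\star_{T-1},\dots,u^\star_{T-P})=a_{l_*}$;
\item[c)] any experiment, from any initial state and under any causal feedback, can be simulated with at most one evaluation of $\psi$.
\end{itemize}
\end{lemma}
See Appendix~\ref{app:admissible} for the proof.

\subsection{Information carried by the experiments}

For $\xi\in\R^K$ let $D(\xi):=\diag(M^{-\xi_b}I_{d_b})_{b=0}^{K-1}$. For a covariance matrix $\Sigma$, let $\iota(\Sigma,\xi)$ be the number of positive eigenvalues of $\Sigma-D(\xi)$. It counts the directions that are still uncertain when each group is examined at its own resolution. Define
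\[
\Phi(\Sigma):=\text{the mean of }\iota(\Sigma,\xi)\text{ over }\xi\in\prod_{b=0}^{K-1}[-1,\,w_b-1].
\]
Then $0\le\Phi\le d$, and $\Phi$ is nondecreasing for $\preceq$. By eigenvalue interlacing, subtracting a positive semidefinite matrix of rank $j$ lowers $\Phi$ by at most $j$. A change of scale, in contrast, raises it by an amount to which every group contributes.

\begin{lemma}\label{lem:potential}
If $Q\preceq\Sigma\preceq I/2$, then $\Phi(M\Sigma)\ge\Phi(\Sigma)+\Gamma$.
\end{lemma}
See Appendix~\ref{app:potential} for the proof.

Let $E:=\lfloor4d/\Gamma\rfloor+1$. Since $d/\Gamma=4(4^K-1)/K\ge1$, we have
\begin{equation}\label{eq:E}
E\le5d/\Gamma\le20\cdot4^K/K .
\end{equation}

\begin{lemma}\label{lem:epoch}
Let a deterministic measurable rule choose points $y^1,y^2,\dots$ from the exact values of $\psi$ at the earlier points. Let $i_l$ be the first index $i$ with $y^i\in\Ball^l$, or $\infty$ if there is none. For $1\le l\le l_*-E$,
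\[
\Pr\big(i_l<\infty\ \text{and}\ i_{l+E}\le i_l+d\big)\le1/8 .
\]
\end{lemma}
See Appendix~\ref{app:epoch} for the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph*{I) Choice of the parameters}
Put $\mathcal L:=\log_2(\rho/(4\eps))$. Let $K$ be the largest integer with
\[
K(4^K-1)/3\le\min\{T,\;1+(n-1)/m\},\qquad2560\cdot4^K\le\mathcal L .
\]
The value $K=1$ qualifies if $\eps_0$ is small. Since $K+1$ does not qualify, $\min\{n/m,T,\mathcal L\}\le2560\cdot8^{K+1}$. Hence
\begin{equation}\label{eq:K}
K\ge c'\log\big(2+\min\{n/m,\,T,\,\log(\rho/\eps)\}\big)
\end{equation}
for an absolute $c'>0$. Set $N_e:=\lfloor\mathcal L/(64KE)\rfloor$ and $l_*:=1+N_eE$. Then $R_{l_*}\ge4\eps$. By \eqref{eq:E}, $N_e\ge2$ and
\begin{equation}\label{eq:budget}
\frac{N_ed}2\ge\frac{\mathcal L\,d}{256KE}\ge\frac{\mathcal L\,\Gamma}{1280K}=\frac{mK\mathcal L}{15360}.
\end{equation}
By \eqref{eq:K} and \eqref{eq:budget}, the number \eqref{eq:lower} is at most $N_ed/2$ for a small absolute $c$.

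\paragraph*{II) Probability of success}
Consider a method with at most $N\le N_ed/2$ experiments, and fix its random seed. By Lemma~\ref{lem:admissible}c), it defines a rule as in Lemma~\ref{lem:epoch}. One evaluation produces $\bar\eta$, and at most $N$ produce the experiments. We append the point $\hat y:=\Lambda(\hat u_{T-1},\dots,\hat u_{T-P})$ and repeat it forever.

Suppose that $\|\hat\bu-\bu^\star\|_\infty\le\eps$. Then $\|\hat y-a_{l_*}\|\le2\eps\le R_{l_*}/2$, so $\hat y\in\Ball^{l_*}$ by Lemma~\ref{lem:admissible}a). As the balls are nested, $i_1\le\dots\le i_{l_*}\le N+2$. The $N_e$ differences $i_{l+E}-i_l$, for $l=1,1+E,\dots,l_*-E$, therefore sum to at most $N+1\le N_e(d+1)/2$. So at least half of them are at most $d$. By Lemma~\ref{lem:epoch} and Markov's inequality, this has probability at most $1/4$.

The bound persists after averaging over the seed. By Fubini's theorem, there is a realization of $\psi$ on which the method succeeds with probability at most $1/4$. Lemma~\ref{lem:admissible}b) shows that this problem has the required properties. \hfill$\square$

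\section{Conclusions}\label{sec:conclusions}

With exact measurements and a start near a nondegenerate solution, a model-free method can converge to the optimal trajectory without any excitation hypothesis. Under uniform bounds on derivatives, closed-loop stability and strong convexity, the number of experiments is bounded independently of the horizon and grows at most logarithmically with the state dimension. The example of Section~\ref{sec:example} shows that the order of this number cannot be improved. We have not treated measurement noise, or the sharp dependence on $\lambda$ and $\mu$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

Let $J_{t,s}:=\partial z_t/\partial v_s$. It vanishes for $s>t$, and it obeys \eqref{eq:impulse} with $\Theta_t$ in place of $\hat\Theta_t$. For $s<t$, its only nonzero block is $A_{t-1}\cdots A_{s+1}B_s$. Hence $\|J_{t,s}\|\le c_0\lambda^{t-s}$, with $c_0:=\beta^2/\lambda$. For $s\le s'\le t$, differentiating the dynamics twice gives
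\[
\frac{\partial^2x_t}{\partial v_s\partial v_{s'}}=\sum_{i=s'}^{t-1}A_{t-1}\cdots A_{i+1}\,\nabla^2F_i(z_i)[J_{i,s},J_{i,s'}].
\]
The norm of this sum is at most
\[
\beta^2c_0^2\sum_{i=s'}^{t-1}\lambda^{t-1-i}\lambda^{i-s}\lambda^{i-s'}\le\frac{c_0^3}{1-\lambda}\,\lambda^{t-s}.
\]
We apply the chain rule to $g_t=\tilde\ell_t(z_t)$. For $\varphi_t\in\{z_t,g_t\}$ and some $c_1=c_1(\beta,\lambda)$, we obtain
\begin{equation}\label{eq:decay}
\Big\|\frac{\partial\varphi_t}{\partial v_s}\Big\|\le c_1\lambda^{t-s},\qquad\Big\|\frac{\partial^2\varphi_t}{\partial v_s\partial v_{s'}}\Big\|\le c_1\lambda^{t-\min\{s,s'\}}\qquad(s,s'\le t).
\end{equation}
All derivatives with an index above $t$ vanish.

For $j=t-s$, the sum of the second bound over $s'\le t$ is at most $c_1\lambda^j(j+1+(1-\lambda)^{-1})$. This is at most $c_2\sigma^j$ for some $c_2=c_2(\beta,\lambda)$. Since $V$ is convex, integration along the segment gives $\|G_{t,s}(\bv')-G_{t,s}(\bv)\|\le c_2\sigma^j\|\bv'-\bv\|_\infty$. Summing this and the first bound of \eqref{eq:decay} over $j\ge P$ proves a).

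The sum of the second bound over both $s$ and $s'$ is at most $c_2/(1-\sigma)$, which proves b). Its sum over $t\ge\max\{s,s'\}$ is at most $c_1\lambda^{|s-s'|}/(1-\lambda)$, which proves c). Finally, d) follows by summing the first bound over $s$ and using $u_t=\pi_t(x_t)+v_t$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:contraction}}\label{app:contraction}

Since $\nabla g(\bv^\star)=0$, we have $\nabla g(\bv)=H(\bv-\bv^\star)$, where $H$ is the mean of $\nabla^2g$ on the segment from $\bv^\star$ to $\bv$. The norm of a block matrix is at most the largest row or column sum of the norms of its blocks. Lemma~\ref{lem:memory}c) thus gives $\mu I\preceq H\preceq2C_1(1-\lambda)^{-1}I$, and so $\|I-\gamma H\|\le1-\gamma\mu$.

Choose $\omega\in(\lambda,1)$ so close to one that $2C_1\sum_{j\ge1}\lambda^j(\omega^{-j}-1)\le\mu/2$. For $0\le t<T$, let $\Omega_t:=\diag(\omega^{|s-t|}I_m)_{s=0}^{T-1}$, and define
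\[
\|\bw\|_\circ:=\max_t\|\Omega_t\bw\|.
\]
The comparison with $\|\cdot\|_\infty$ holds with $C_2^2=(1+\omega^2)/(1-\omega^2)$. The block $(s,s')$ of $\Omega_tH\Omega_t^{-1}-H$ has norm at most $C_1\lambda^j(\omega^{-j}-1)$, where $j=|s-s'|$. The whole matrix therefore has norm at most $\mu/2$. Consequently $\|\Omega_t(I-\gamma H)\Omega_t^{-1}\|\le1-\gamma\mu/2$ for every $t$, which proves the claim. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:partial}}\label{app:partial}

Take an entry $(t,s)$ of lag $j<P$. Then $s$ is the largest index not exceeding $t$ in its residue class. By Lemma~\ref{lem:memory}b), the vector $Y_{t,\,s\bmod P}$ differs from $\sum_{l\ge0}G_{t,s-lP}(\bv)$ by at most $C_1\sqrt m\,\delta$. Hence \eqref{eq:partial} gives
\[
\|\hat G^+_{t,s}-G_{t,s}(\bv)\|\le\sum_{l\ge1}\|\hat G_{t,s-lP}-G_{t,s-lP}(\bv)\|+C_1\sqrt m\,\delta .
\]
Maximize over $t$ at fixed $j$, and sum over $j<P$. Each lag of at least $P$ occurs once on the right, so the total is at most $[\hat G-G(\bv)]_P+C_1P\sqrt m\,\delta$. The unchanged entries contribute $[\hat G-G(\bv)]_P$ once more. \hfill$\square$

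\subsection{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

\paragraph*{I) Accuracy on the sampled directions}
Let $J_t:=[J_{t,0}\;\cdots\;J_{t,T-1}]$ and $\bar W:=W/\|W\|_F$. Since $\sum_i\|\bw^i\|^4\le1$, Lemma~\ref{lem:memory}b) gives
\[
\|Z_t-J_t\bar W\|\le C_1\delta,\qquad\|X_t^+-\Theta_tJ_t\bar W\|\le C_1\delta .
\]
Thus $X_t^+=\Theta_tZ_t+\Xi_t$, with $\|\Xi_t\|\le(1+\beta)C_1\delta$. By \eqref{eq:ridge},
\[
\hat\Theta_t-\Theta_t=(\Xi_tZ_t^\top-\delta^2\Theta_t)(Z_tZ_t^\top+\delta^2I)^{-1}.
\]
Put $c_3:=\beta+(1+\beta)C_1$. A singular value decomposition of $Z_t$ shows that $\|\hat\Theta_t-\Theta_t\|\le c_3$ and $\|(\hat\Theta_t-\Theta_t)Z_t\|\le c_3\delta$. Therefore
\begin{equation}\label{eq:sampled}
\|\hat\Theta_t\|\le2c_3,\qquad\|(\hat\Theta_t-\Theta_t)J_t\bar W\|\le c_3(1+C_1)\delta .
\end{equation}

\paragraph*{II) Accuracy on all reachable directions}
For $t<T$, the matrix $J_t$ has rank at most $L$ and does not depend on $W$. Choose $U_t\in\R^{L\times mT}$, also independent of $W$, with orthonormal rows and $J_t=J_tU_t^\top U_t$. Then $U_tW$ is a standard Gaussian $L\times L$ matrix, and almost surely
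\begin{equation}\label{eq:span}
J_t=J_tW(U_tW)^{-1}U_t .
\end{equation}
The norm of row $i$ of $(U_tW)^{-1}$ is the reciprocal of the distance from column $i$ of $U_tW$ to the span of the other columns. This distance is distributed as the absolute value of a standard Gaussian variable. It is below $\alpha/(2TL)$ with probability at most $\alpha/(2TL)$. So, with probability at least $1-\alpha/2$, we have $\|(U_tW)^{-1}\|\le2TL^{3/2}/\alpha$ for all $t<T$.

The mean of $\|W\|_F^2$ is $mTL\le TL^2$. Hence $\|W\|_F\le L\sqrt{2T/\alpha}$ with probability at least $1-\alpha/2$. On the intersection of these two events, \eqref{eq:sampled} and \eqref{eq:span} give
\[
\|(\hat\Theta_t-\Theta_t)J_t\|\le\delta':=3c_3(1+C_1)(TL/\alpha)^3\delta\qquad\forall t<T.
\]

\paragraph*{III) Propagation}
By \eqref{eq:impulse},
\[
\|\hat J_{t+1,s}-J_{t+1,s}\|\le2c_3\|\hat J_{t,s}-J_{t,s}\|+\delta',\qquad\hat J_{s,s}=J_{s,s}.
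\]
The error at lag $j$ is thus at most $j(2c_3)^j\delta'$. The lags below $P$ contribute at most $\beta P^2(2c_3)^P\delta'$ to $[\hat G^+-G(\bv)]_0$. This is at most $C_3^P(TL/\alpha)^3\delta$ for a suitable $C_3$. The other lags contribute $[G(\bv)]_P\le C_1\sigma^P$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:admissible}}\label{app:admissible}

\paragraph*{I) The balls}
The delays in group $b$ are below $2K4^b$, so the entries of $\Lambda^{-2}$ in that group are at most $M^{4^b/16}$. The entries of $(MQ)^{1/2}$ there equal $\sqrt2M^{1-2\cdot4^b}$. Hence $\|\Lambda^{-2}(MQ)^{1/2}\|\le1$, and \eqref{eq:chain} gives
\begin{equation}\label{eq:sizes}
\|a_l-a_{l-1}\|\le\|\Delta_l\|\le M^{-5/8}R_l,\qquad\|o_l-a_{l-1}\|\le M^{-1/8}R_l .
\end{equation}
As $M\ge2^{64}$, we get $\|a_l-o_l\|\le R_l/4$ and $\Ball^{l+1}\subset\Ball_{2R_{l+1}}(a_l)\subset\Ball_{R_l/2}(o_l)$. This proves a).

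\paragraph*{II) The class}
Direct differentiation gives
\[
|\psi_l|\le R_l\|\Delta_l\|,\qquad\|\nabla\psi_l\|\le5\|\Delta_l\|,\qquad\|\nabla^2\psi_l\|\le44\|\Delta_l\|/R_l .
\]
The function $\psi_l$ vanishes outside $\Ball^l$ and is affine on $\Ball_{R_l/2}(o_l)$. By a), at most one of the Hessians $\nabla^2\psi_l$ is nonzero at any point. With \eqref{eq:sizes}, it follows that $\psi$ and its first two derivatives are bounded by $2^{-30}$. Thus $\sqrt{1+2\psi}-1$ and its first two derivatives are bounded by $1/4$. So $f$ is $C^\infty$, and its first two derivatives are bounded by an absolute constant.

Along any trajectory from $\xinit=0$, we have $\theta_t=t$ for $t<T$. Hence $\|A_t\|\le1/2$ for $t<T-1$ and $\|A_{T-1}\|\le1$, which gives condition ii) of Definition~\ref{def:class}. By the choice of $\omega_t$,
\[
g(\bu)=\tfrac12+\tfrac12\|\bu\|^2+\psi\big(\Lambda(u_{T-1},\dots,u_{T-P})\big).
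\]
Therefore $\nabla^2g\succeq I/2$ everywhere, which is condition iii).

By a), all cutoffs in \eqref{eq:psi} equal one near $a_{l_*}$. So $\nabla\psi(a_{l_*})=-\sum_l\Delta_l=-\Lambda^{-2}a_{l_*}$. The gradient of $g$ thus vanishes when $(u_{T-1},\dots,u_{T-P})=\Lambda^{-1}a_{l_*}$ and all earlier inputs are zero. This is the unique minimizer, and its norm is at most $\sum_l\|\Delta_l\|\le\rho$.

On $V$, both $\|u_t\|$ and $\|\check x_t\|$ are at most $2$, and $|\theta_T-T|\le1/4$. The derivatives of the costs are therefore bounded by an absolute constant. This gives condition i) and proves b).

\paragraph*{III) Simulation}
The dynamics involve $\psi$ only when $|\theta-T+1|<1/4$. After such a step, $\theta\ge T-1/4$. This inequality is preserved from then on, since $S(\theta)\ge T+1$ for $\theta\ge T-1/4$. So $\psi$ is used at most once, at a point that can be computed from the known part of \eqref{eq:hard}. This proves c). \hfill$\square$

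\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

\paragraph*{I) One group at a time}
We have $\iota(M\Sigma,\xi)=\iota(\Sigma,\xi+\bm1)$. So $\Phi(M\Sigma)$ is the mean of $\iota(\Sigma,\cdot)$ over the box translated by $\bm1$. Translate one coordinate at a time. Since $\iota$ is nondecreasing in $\xi_b$, translating coordinate $b$ raises the mean by at least
\begin{equation}\label{eq:flux}
\frac1{w_b}\,\mathbb E\Big[\iota(\Sigma,\xi)\big|_{\xi_b=w_b-1}-\iota(\Sigma,\xi)\big|_{\xi_b=0}\Big].
\end{equation}
Here the other coordinates $\xi_{b'}$ are independent and uniform on intervals of length $w_{b'}$. It suffices to show that the expectation is at least $d_b/3$, because $\sum_bd_b/(3w_b)=\Gamma$.

\paragraph*{II) The earlier groups}
Delete the rows and columns of the groups $b'<b$. There are at most $d_b/3$ such rows. By interlacing, the difference in \eqref{eq:flux} is at least the same difference for the remaining matrix, minus $d_b/3$. Write that matrix as
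\[
\begin{bmatrix}X&Y\\Y^\top&Z\end{bmatrix},
\]
where $X$ corresponds to group $b$. With $\varrho:=M^{1-w_b}$, we have $2\varrho I\preceq X\preceq I/2$. If $b=K-1$, the remaining difference equals $d_b$, and we are done. Otherwise, define
\[
Z_-:=Z-Y^\top(X-\varrho I)^{-1}Y,\qquad Z_+:=Z+Y^\top(I-X)^{-1}Y .
\]
Since $\Sigma\succeq Q$, we have $0\prec Z_-\preceq Z\preceq Z_+$. Inertia is additive under Schur complements, and $X-\varrho I\succ0\succ X-I$. The remaining difference therefore equals $d_b-\mathcal H(\xi')$, where $\xi':=(\xi_{b'})_{b'>b}$ and
\[
\mathcal H(\xi'):=\iota(Z_+,\xi')-\iota(Z_-,\xi')\ge0 .
\]
Here $\iota$ and $D$ are restricted to the groups $b'>b$. It remains to prove that $\mathbb E\,\mathcal H\le d_b/3$.

\paragraph*{III) The later groups}
Let $X':=X-YZ^{-1}Y^\top$. Since $\Sigma\succeq Q$, we have $2\varrho I\preceq X'\preceq X\preceq I/2$. Computing a block determinant from each of its two Schur complements gives
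\[
\frac{\det Z_+}{\det Z}=\frac{\det(I-X')}{\det(I-X)}\le2^{d_b},\qquad\frac{\det Z_-}{\det Z}=\frac{\det(X'-\varrho I)}{\det(X-\varrho I)}\ge(2\varrho)^{d_b}.
\]
The number $\iota(Z_\pm,\xi'+s\bm1)$ counts the eigenvalues of $D(\xi')^{-1/2}Z_\pm D(\xi')^{-1/2}$ that exceed $M^{-s}$. Hence, for every $\xi'$,
\begin{equation}\label{eq:line}
\int_{\R}\mathcal H(\xi'+s\bm1)\,ds=\log_M\frac{\det Z_+}{\det Z_-}\le d_b\log_M\frac1\varrho\le d_bw_b .
\end{equation}
Every point of the box over which $\xi'$ ranges has the form $\xi''+s\bm1$, with $s\ge0$ and $\xi''$ on one of its lower faces. On each face, this change of variables has Jacobian one. The volume of the face normal to coordinate $b'$ is the volume of the box divided by $w_{b'}$. So \eqref{eq:line} yields
\[
\mathbb E\,\mathcal H\le d_bw_b\sum_{b'>b}\frac1{w_{b'}}\le\frac{d_b}3,
\]
as required. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

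Condition on $\zeta_1,\dots,\zeta_{l-1}$ and $\zeta_1',\dots,\zeta_l'$. These determine $\Ball^l$ and the values of $\psi$ outside it. They therefore determine $i_l$ and all points up to $y^{i_l}$. Assume that $i_l<\infty$. We follow the $d+1$ queries with indices $i_l,\dots,i_l+d$ in an auxiliary process with Gaussian conditional laws.

\paragraph*{I) The auxiliary process}
Remove the truncation in \eqref{eq:chain} from all vectors on which we have not conditioned. Keep a current level $j$, initially equal to $l$. Let $\Sigma$ be the covariance of $a_j/\nu_j$ given everything disclosed so far, and put $\kappa:=\lfloor\Gamma/2\rfloor$. Before answering a query, repeat the following for as long as $\Sigma$ has at most $\kappa$ eigenvalues above $1/4$:
\begin{itemize}
\item[1)] disclose the projection of $a_j$ on the span of the corresponding eigenvectors;
\item[2)] disclose $o_{j+1}$, and increase $j$ by one.
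\end{itemize}
Then answer the query $y$ with $\sum_{i\le j}\psi_i(y)$. The rule chooses its next point from the answers, as before.

The centers up to $o_j$ are known. So every answer and every disclosure is an affine function of the Gaussian vectors, with coefficients determined by the past. By induction, the conditional law is Gaussian at every stage. Moreover, the vectors $\zeta_i,\zeta_i'$ with $i>j$ remain standard and independent of everything else.

\paragraph*{II) The level advances slowly}
An answer subtracts from $\Sigma$ a positive semidefinite matrix of rank at most one, so it lowers $\Phi(\Sigma)$ by at most one. Operation 1) lowers it by at most $\kappa$ and leaves a covariance $\Sigma'\preceq I/4$.

In operation 2), we observe $a_j/\nu_j+M^{-1/2}\zeta'_{j+1}$. The covariance of $a_j/\nu_j$ becomes $\Sigma'(I+M\Sigma')^{-1}\succeq\Sigma'/M$. Since
\[
a_{j+1}/\nu_{j+1}=M\,a_j/\nu_j+(MQ)^{1/2}\zeta_{j+1},
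\]
the new $\Sigma$ satisfies $\Sigma\succeq M(\Sigma'+Q)$. As $Q\preceq\Sigma'+Q\preceq I/2$, Lemma~\ref{lem:potential} and monotonicity give $\Phi(\Sigma)\ge\Phi(\Sigma')+\Gamma$.

Each increase of the level thus raises $\Phi$ by at least $\Gamma-\kappa\ge\Gamma/2$. At most $d$ answers precede any of our queries, and $0\le\Phi\le d$. Hence $(j-l)\Gamma/2\le2d$. In particular, the repetition always stops, and $j+1\le l+E$ at each of the $d+1$ queries.

\paragraph*{III) No query enters the next ball}
When a query is answered, the conditional covariance of $o_{j+1}/\nu_j$ is $\Sigma+I/M$. It has at least $\kappa+1$ eigenvalues above $1/4$. The query is determined by the past, and $R_{j+1}/\nu_j=\sqrt d\,M^{-1/4}$.

Project on $\kappa+1$ of the corresponding eigenvectors. The projected density is at most $(2/\pi)^{(\kappa+1)/2}$, and the unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. So the query lies in $\Ball^{j+1}$ with conditional probability at most $\varsigma^{\kappa+1}$, where
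\[
\varsigma:=2\sqrt{e\,d/(\kappa+1)}\;M^{-1/4}.
\]
Since $d/(\kappa+1)\le2d/\Gamma\le8\cdot4^K$, we have $\varsigma\le10\cdot2^KM^{-1/4}\le1/2$. Thus $(\kappa+1)\varsigma^{\kappa+1}\le\varsigma$. The probability that one of the $d+1$ queries enters the next ball is therefore at most
\[
(d+1)\varsigma^{\kappa+1}\le16\cdot4^K\varsigma\le160\cdot8^KM^{-1/4}.
\]

\paragraph*{IV) Comparison with the true process}
Consider the $2E$ vectors $\zeta_l,\dots,\zeta_{l+E-1}$ and $\zeta'_{l+1},\dots,\zeta'_{l+E}$. By Markov's inequality and \eqref{eq:E}, the probability that one of them is truncated is at most $2EM^{-1/4}\le40\cdot4^KM^{-1/4}$.

Suppose that none is truncated and that no query enters the next ball. The two processes then have the same balls up to level $l+E$. Each query lies outside $\Ball^{j+1}$, where all true $\psi_i$ with $i>j$ vanish, by Lemma~\ref{lem:admissible}a). So each auxiliary answer is the true value of $\psi$, and by induction the two processes make the same $d+1$ queries. None of them lies in $\Ball^{l+E}\subset\Ball^{j+1}$, and hence $i_{l+E}>i_l+d$. The excluded events have total probability at most $200\cdot8^K\cdot2^{-16K}<1/8$. \hfill$\square$

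\end{document}
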